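# A SHORT PROOF OF MILLAR'S THEOREM ON MINIMUM DISTANCE REGRESSION, WITH ONE HYPOTHESIS CORRECTED

Claude

*Autonomous unpublished manuscript*

Suppose independent observations come from a one parameter family, the parameter varying according to an unknown regression function. The main theorem of Millar (1982) asserts that, under differentiability, separation and growth conditions, a minimum distance estimator is asymptotically an orthogonal projection of the empirical process, and hence is asymptotically normal on a Hilbert space. This paper gives a short, self-contained proof, including the necessary central limit theorem. One hypothesis, printed as a supremum over a set, is taken over the linear span of that set, which is where the original proof applies it. A counterexample shows that the statement is false as printed. The printed hypotheses do suffice in three special cases, including all finite dimensional models.

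*Key words and phrases.* Minimum distance estimation, nonparametric regression, asymptotic normality, Hilbert space, convergence of sets.

## 1. Introduction.

Let $X_{n1},\dots,X_{nn}$ be independent, $X_{ni}$ having cdf $F(\theta_{ni};t)$. The family $F(\theta;t)$ is known, and the $\theta_{ni}$ are local averages of an unknown function $g_0$ on $[0,1]$. Two standard illustrations are the *shift model* $F(\theta;t)=F(t-\theta)$ and the *exponential model* $F(\theta;t)=1-e^{-\theta t}$.

Millar (1982) represents each candidate for $g_0$ by a cdf in two variables, and selects the candidate whose cdf is nearest, in a Hilbertian norm, to an empirical one. The set of candidates may grow with $n$ and need not be convex. His main result, Proposition (6.9), says that this nonlinear operation is asymptotically the orthogonal projection onto a fixed subspace $V$, usually of infinite dimension. That proposition is the subject of this paper; its later application to robustness is not treated.

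The original proof introduces a second estimator, the projection onto a linear model that varies with $n$. It transports each estimator into the model of the other, compares the two attained distances in both directions, and then passes to $V$ by a lemma on projections which is stated without proof. For weak convergence of the empirical process it refers to methods developed elsewhere, among them those of Bickel and Wichura (1971). An abstract theory of Hilbertian minimum distance estimators followed in Millar (1984).

The proof here uses no second estimator and no varying projection. Magnify the model by $n^{1/2}$ about the true point, and call the resulting set $K_n$. Each fixed point of $V$ is eventually close to $K_n$, and each bounded part of $K_n$ is eventually close to $V$. Both facts are nonrandom. Given tightness of the empirical process, the theorem follows by expanding one square. The saving comes from needing the first fact only for one fixed point at a time, so that no random point is ever transported back into the model. Tightness, in turn, follows from Helly's theorem and a second moment.

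The ingredients have known sources. Replacing a model by its magnified limit goes back to Chernoff (1954), and was developed for estimators in $R^d$ by Geyer (1994). The two facts about $K_n$ are a form of the set convergence of Mosco (1969); for convex sets, its connection with nearest points is given by Tsukada (1984). The inequalities leading to (5.5) below are Millar's localization step, of the kind found in Pollard (1980). The tightness argument follows the pattern of Prokhorov's (1956) criterion for Hilbert space. None of these results is assumed: beyond basic weak convergence theory, only the theorems of Helly and Lindeberg are used.

One change in the statement must be pointed out. Millar's hypothesis (6.7a) bounds an error on the candidate set $D_n$, but his Section 10 applies it to a rescaled difference $\hat h\in\operatorname{span}D_n$, which need not lie in $D_n$. We state the hypothesis on the span. Some such correction is unavoidable, since both conclusions can fail under the printed hypotheses.

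Sections 2 and 3 describe the estimators and the limiting process. Section 4 states the theorem, and Section 5 contains its complete proof. Section 6, which is not needed for the proof, examines the printed hypothesis.

## 2. The model and its estimators.

Let $\Theta$ be an interval, and let $F(\theta;t)$, $\theta\in\Theta$, be cdf's on the line, measurable in $\theta$. Fix a probability $m$ on the line. Write $L=L^2[0,1]$ and $L_m=L^2([0,1]\times R,\,ds\,dm)$, with norms $|\cdot|_L$ and $|\cdot|_m$. The distance in $L_m$ from a point $x$ to a set $K$ is $d(x,K)$.

Let $D_1\subset D_2\subset\cdots$ be sets of $\Theta$-valued elements of $L$, and put $\Gamma=\bigcup D_n$. Let $Q_k$ be the orthogonal projection in $L$ that averages over each interval $((i-1)/k,i/k]$. Given integers $k_n\le n$ with $k_n\to\infty$, set
$$T_n=Q_nQ_{k_n};\tag{2.1}$$
thus $T_ng$ is Millar's $T(n;k_n;g)$. Each $T_n$ is a contraction. Since $T_ng\to g$ for continuous $g$, the same holds for every $g\in L$.

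Fix $g_0\in\Gamma$, and let $\theta_{ni}$ be the value of $T_ng_0$ on $((i-1)/n,i/n]$. The observations $X_{ni}$, $1\le i\le n$, are independent with cdf's $F(\theta_{ni};\cdot)$. Define
$$Fg(s,t)=\int_0^sF(g(u);t)\,du,\qquad \hat F_n(s,t)=n^{-1}\sum_{i\le ns}I\{X_{ni}\le t\}.\tag{2.2}$$
The estimator $\pi_n^0\hat F_n$ is any point of $\{FT_ng:g\in D_n\}$ whose distance from $\hat F_n$ exceeds the infimum by at most $n^{-1}$. If the choice is not measurable, probabilities below are to be read as outer probabilities.

## 3. Weak convergence.

Put $Z_n=n^{1/2}(\hat F_n-FT_ng_0)$. Let $W$ be the centered Gaussian element of $L_m$ with covariance kernel
$$C(s,t;s',t')=\int_0^{s\wedge s'}\{F(g_0(u);t\wedge t')-F(g_0(u);t)F(g_0(u);t')\}\,du.\tag{3.1}$$
The existence of $W$ is established along with the next result.

**(3.2) PROPOSITION.** *If $F(\theta;t)$ is continuous in $\theta$ for each $t$, then the laws of the $Z_n$ are tight on $L_m$, and $Z_n\to W$ in distribution.*

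## 4. Local structure and the limit theorem.

Hypotheses (4.1)–(4.8) correspond, in order, to Millar's (6.1)–(6.8). The first three concern differentiability; in them $g$ denotes any $\Theta$-valued element of $L$.

(4.1) The derivative $F_1(\theta;t)=\partial F(\theta;t)/\partial\theta$ exists.

(4.2) The formula $A(g;h)(s,t)=\int_0^sF_1(g(u);t)h(u)\,du$ defines a bounded operator $A(g;\cdot)$ from $L$ to $L_m$.

(4.3) For all $\Theta$-valued $h\in L$,
$$|Fh-Fg-A(g;h-g)|_m\le r(|h-g|_L),$$
where $r$ is increasing, $r(0)=0$, and $r_1(\rho)=r(\rho)/\rho\downarrow0$ as $\rho\downarrow0$.

Abbreviate
$$Ah=A(g_0;h),\qquad A_nh=A(T_ng_0;T_nh).$$
The remaining hypotheses involve nonincreasing positive sequences $y_n$, $z_n$, and the numbers $a_n=r_1^{-1}(y_n/2)$.

(4.4) $|A_n(g-g_0)|_m\ge y_n|T_n(g-g_0)|_L$ for $g\in D_n$.

(4.5) $|FT_ng-FT_ng_0|_m\ge z_na_n$ whenever $g\in D_n$ and $|T_n(g-g_0)|_L\ge a_n$.

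(4.6) (a) $n^{1/2}z_na_n\to\infty$; (b) $n^{1/2}r(cn^{-1/2}y_n^{-1})\to0$ for each $c>0$.

(4.7) (a) For each $c>0$,
$$\sup\{|A_ng-Ag|_m:\ g\in\operatorname{span}D_n,\ |g-g_0|_L\le c/y_n\}\to0;$$
(b) $|A(g-g_0)|_m\ge y_n|g-g_0|_L$ for $g\in D_n$.

(4.8) Each $D_n$ is a relatively open subset of its span.

The word "span" in (4.7a) is the correction announced in Section 1. Let $V$ be the closure of $A(\operatorname{span}\Gamma)$ in $L_m$, and let $\pi$ be the orthogonal projection onto $V$.

**(4.9) PROPOSITION.** *Under* (4.1)–(4.8),
$$\big|\pi_n^0\hat F_n-FT_ng_0-\pi(\hat F_n-FT_ng_0)\big|_m=o_p(n^{-1/2}).$$
*Consequently $n^{1/2}(\pi_n^0\hat F_n-FT_ng_0)\to\pi W$ in distribution on $L_m$.*

## 5. Proofs of (3.2) and (4.9).

**PROOF OF (3.2).** Let
$$\xi_{ni}(s,t)=I\{i\le ns\}\,[I\{X_{ni}\le t\}-F(\theta_{ni};t)],\qquad W_n=n^{-1/2}\sum_i\xi_{ni}.$$
The difference $Z_n-W_n$ is nonrandom and bounded by $n^{-1/2}$, so it suffices to treat $W_n$.

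Every $\xi_{ni}$ lies in the set $B$ of functions $\alpha(s)[\beta(t)-\gamma(t)]$, where $\alpha,\beta,\gamma$ are nondecreasing with values in $[0,1]$. By Helly's theorem, a uniformly bounded sequence of nondecreasing functions has an everywhere convergent subsequence. Hence, by bounded convergence, $B$ is relatively compact in $L_m$. Let $R_0$ be the identity, and for $j\ge1$ let $R_j$ project onto the orthogonal complement of a finite $2^{-j}$-net of $B$. The $\xi_{ni}$ are independent and centered, so
$$E|R_jW_n|_m^2=n^{-1}\sum_iE|R_j\xi_{ni}|_m^2\le4^{-j}.$$
Therefore $q(x)=\sum_{j\ge0}2^j|R_jx|_m^2$ satisfies $P\{q(W_n)>c\}\le2/c$. The set $\{q\le c\}$ is bounded, and for each $j$ lies within $(c2^{-j})^{1/2}$ of a finite dimensional subspace. It is thus relatively compact, which proves tightness.

The covariance kernel of $W_n$ is (3.1) with $T_ng_0$ in place of $g_0$, and with $s\wedge s'$ rounded down to a multiple of $1/n$. Since $T_ng_0\to g_0$ in measure, it converges pointwise and boundedly to $C$. For $e\in L_m$, the variable $\langle W_n,e\rangle_m$ is therefore a sum of independent centered terms, each bounded by $n^{-1/2}|e|_m$, whose total variance tends to $\langle Ce,e\rangle_m$. (Here $C$ also denotes the integral operator.) By Lindeberg's theorem, or Chebyshev's inequality if this limit is zero, its law tends to $N(0,\langle Ce,e\rangle_m)$. So every limit point of the laws of $W_n$ is the centered Gaussian law with covariance $C$. ∎

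**PROOF OF (4.9).** Take $n$ large enough that $g_0\in D_n$. Let $\varepsilon_n$ be twice the supremum in (4.7a) for $c=1$, and let $h\in\operatorname{span}D_n$ have norm $1/y_n$. Applying (4.7a) to $g_0+h$ and to $g_0$ gives $|A_nh-Ah|_m\le\varepsilon_n$. By (4.8), we may apply (4.7b) to $g_0+\lambda h$ for small $\lambda>0$, which gives $|Ah|_m\ge1$. By homogeneity,
$$|A_nh-Ah|_m\le\varepsilon_n|Ah|_m\quad\text{for all }h\in\operatorname{span}D_n,\qquad\text{where }\varepsilon_n\to0.\tag{5.1}$$
No further use is made of (4.7).

Define the magnified model
$$K_n=\{n^{1/2}(FT_ng-FT_ng_0):g\in D_n\}.$$
If $x\in K_n$ comes from $g=g_0+n^{-1/2}h$, and $\rho=|T_n(g-g_0)|_L$, then (4.3) reads
$$|x-A_nh|_m\le n^{1/2}r(\rho).\tag{5.2}$$
We claim that
$$d(v,K_n)\to0\quad\text{for each }v\in V,\tag{5.3}$$
$$\sup\{d(x,V):x\in K_n,\ |x|_m\le c\}\to0\quad\text{for each }c>0.\tag{5.4}$$

For (5.3) it is enough, by density, to take $v=Ah$ with $h\in\operatorname{span}\Gamma$. Fix $j$ with $g_0\in D_j$ and $h\in\operatorname{span}D_j$. By (4.8), $g_0+n^{-1/2}h\in D_j\subset D_n$ for large $n$. Here $\rho\le n^{-1/2}|h|_L\le y_1|h|_Ln^{-1/2}y_n^{-1}$. The corresponding points of $K_n$ therefore tend to $Ah$, by (5.2), (4.6b) and (5.1).

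For (5.4), let $n$ be so large that $n^{1/2}z_na_n>c$ and $\varepsilon_n\le\frac12$, and let $x\in K_n$ satisfy $|x|_m\le c$. Then (4.5) forces $\rho<a_n$, so that $r(\rho)\le\frac12y_n\rho$. By (5.2) and (4.4),
$$|x-A_nh|_m\le\tfrac12n^{1/2}y_n\rho\le\tfrac12|A_nh|_m.$$
Hence $n^{1/2}y_n\rho\le|A_nh|_m\le2c$, and (5.2) gives
$$|x-A_nh|_m\le n^{1/2}r(2cn^{-1/2}y_n^{-1})\to0.\tag{5.5}$$
By (5.1), $|Ah|_m\le4c$, and then $|A_nh-Ah|_m\le4c\varepsilon_n$. Since $Ah\in V$, this proves (5.4).

Now set
$$U_n=n^{1/2}(\pi_n^0\hat F_n-FT_ng_0),\qquad Y_n=Z_n-\pi Z_n,\qquad\delta_n=d(\pi Z_n,K_n)+n^{-1/2}.$$
The functions $x\mapsto d(\pi x,K_n)$ have Lipschitz constant 1 and tend to zero pointwise by (5.3), hence uniformly on compact sets. As $Z_n$ is tight, $\delta_n=o_p(1)$. By the definition of the estimator, $U_n\in K_n$ and
$$|Y_n-(U_n-\pi Z_n)|_m=|Z_n-U_n|_m\le d(Z_n,K_n)+n^{-1/2}\le|Y_n|_m+\delta_n.\tag{5.6}$$
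In particular $|U_n|_m=O_p(1)$, so $d(U_n,V)=o_p(1)$ by (5.4). Square (5.6), and use the fact that $Y_n$ is orthogonal to $V$:
$$\begin{aligned}|U_n-\pi Z_n|_m^2&\le2\langle Y_n,U_n\rangle_m+2|Y_n|_m\delta_n+\delta_n^2\\&\le2|Y_n|_m\{d(U_n,V)+\delta_n\}+\delta_n^2=o_p(1).\end{aligned}$$
This is the expansion. Convergence to $\pi W$ follows from (3.2) and the continuity of $\pi$. ∎

**REMARKS.** (a) The last paragraph applies to any closed subspace $V$ for which (5.3) and (5.4) hold.

(b) Hypothesis (4.3) was used only for the pairs $T_ng$, $T_ng_0$ with $g\in D_n$, and nothing changes if $r$ depends on $n$, with $a_n$ and (4.6) read accordingly. This allows the remainders $p_nr$ that Millar introduces for exponential families in his Section 11B(a).

## 6. Discussion of hypothesis (4.7).

The hypothesis printed in Millar (1982) is

(4.7a′) for each $c>0$, $\ \sup\{|A_ng-Ag|_m:g\in D_n,\ |g-g_0|_L\le c/y_n\}\to0$.

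By the *printed hypotheses* we mean (4.1)–(4.8) with (4.7a′) in place of (4.7a). This section shows that they often suffice, but not always.

**(6.1) PROPOSITION.** *The printed hypotheses imply the conclusions of* (4.9) *in each of the following cases:*

(a) *every $D_n$ is a linear space;*

(b) *$\operatorname{span}\Gamma$ is finite dimensional;*

(c) *$k_n=n$, $g_0$ has bounded variation, and $F_1(\theta;t)$ is bounded and Lipschitz in $\theta$, uniformly in $t$, on an interval containing the range of $g_0$.*

Case (b) is the setting of Millar's finite dimensional examples, and (c) is that of his step function examples 7.A(iv) and 7.B(iii). In his other two examples, 7.A(iii) and 7.B(ii), $D_n$ has empty interior in its span, so they fall outside either set of hypotheses.

**(6.2) PROPOSITION.** *In the normal shift model, there are convex sets $D_n$ and integers $k_n\to\infty$ for which the printed hypotheses hold at $g_0=0$, with $m=N(0,1)$, while both conclusions of* (4.9) *fail.*

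The reason is that averaging can turn an element of $\operatorname{span}D_n$ into a function whose image under $A$ lies outside $V$. Condition (4.7a′) misses this when the element has large norm.

**PROOF OF (6.1).** In case (a) the two hypotheses coincide. In the other cases it suffices to verify (5.1). For large $n$, (4.7b) and (4.8) give $|Ah|_m\ge y_n|h|_L$ on $\operatorname{span}D_n$.

In case (b), $\operatorname{span}D_n=\operatorname{span}\Gamma$ for large $n$, so $A$ is bounded below on this space. Since $y_n\le y_1$, (4.7a′) gives $A_ng\to Ag$ for each $g\in\Gamma$. Thus $A_n\to A$ in operator norm on $\operatorname{span}\Gamma$, and (5.1) follows.

In case (c), fix $s,t$ and put $\chi=I_{[0,s]}$. Since $Q_n$ is self-adjoint and $Q_ng_0$ is constant on the averaging intervals,
$$(A_nh-Ah)(s,t)=\int_0^1\{F_1(Q_ng_0;t)\,Q_n\chi-F_1(g_0;t)\,\chi\}\,h\,du.$$
Now $|Q_n\chi-\chi|_L\le n^{-1/2}$, and $|Q_ng_0-g_0|_L$ is at most $n^{-1/2}$ times the total variation of $g_0$. So there is a constant $M$ such that, on $\operatorname{span}D_n$,
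$$|A_nh-Ah|_m\le Mn^{-1/2}|h|_L\le Mn^{-1/2}y_n^{-1}|Ah|_m.$$
Finally, (4.6b) forces $n^{-1/2}y_n^{-1}\to0$. ∎

**PROOF OF (6.2).** Let $\Theta=R$ and $F(\theta;t)=\Phi(t-\theta)$, where $\Phi$ is the standard normal cdf, with density $\varphi$. Hypotheses (4.1) and (4.2) are clear, and Taylor's formula gives (4.3) with $r(\rho)=\rho^2$. Thus $a_n=y_n/2$, and
$$Ah(s,t)=-\varphi(t)\int_0^sh(u)\,du,\qquad A_n=AT_n.$$
Both $A$ and $g\mapsto Fg$ are injective contractions from $L$ to $L_m$. The closure of $A(L)$ is $V'=\{b(s)\varphi(t):b\in L\}$, which contains $w(s,t)=\varphi(t)$.

*The construction.* Let $H=\{h\in L:\int_0^1(1-u)h(u)\,du=0\}$. By Fubini's theorem, $A(H)$ is orthogonal to $w$. With $\iota(u)=u$, put
$$h_k=1+6k^2(\iota-Q_k\iota).$$
Then $Q_kh_k=1$. Also $h_k\in H$, because $\int\iota\,(\iota-Q_k\iota)\,du=1/(12k^2)$. Choose finite dimensional subspaces $H_1\subset H_2\subset\cdots$ of $H$, with $h_k\in H_k$ and with union dense in $H$.

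Let $S_k$ be the range of $Q_k$. By injectivity and compactness, there are decreasing positive sequences $\eta_k$, $\zeta_k$ such that
$$|Ah|_m\ge2\eta_k|h|_L\quad\text{on }H_k+S_k,$$
$$|Fp-Fg_0|_m\ge\zeta_k\eta_k\quad\text{on }G_k=\{p\in S_k:\eta_k/2\le|p|_L\le1\}.$$
For fixed $k$, $Q_n$ tends to the identity uniformly on the unit ball of $S_k$. So we can choose positive integers $N_1<N_2<\cdots$ such that, for $n\ge N_k$,
$$|AQ_np|_m\ge\eta_k|p|_L\ \text{ on }S_k,\qquad|FQ_np-Fg_0|_m\ge\zeta_k\eta_k/2\ \text{ on }G_k,\tag{6.3}$$
$$n^{1/2}\min\{\zeta_k\eta_k,\ \eta_k^2,\ |h_k|_L^{-1}\}\ge k.\tag{6.4}$$
For $N_k\le n<N_{k+1}$, set $k_n=k$, $y_n=\eta_k$, $z_n=\zeta_k$, and let $D_n$ be the open unit ball of $H_k$. For $n<N_1$, use the constants for $k=1$ and $D_n=\{0\}$.

*The printed hypotheses hold.* Applying (6.3) to $p=Q_{k_n}g$ gives (4.4) and (4.5), since $|T_ng|_L\le|p|_L\le1$ for $g\in D_n$. Inequality (6.4) gives (4.6), while (4.7b) and (4.8) hold by construction. The indefinite integral of $Q_jg-g$ vanishes at multiples of $1/j$, so Schwarz's inequality yields $|A(Q_jg-g)|_m\le j^{-1/2}|g|_L$ for every $g\in L$. Hence $|A_ng-Ag|_m\le n^{-1/2}+k_n^{-1/2}$ on $D_n$, which proves (4.7a′).

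*The conclusions fail.* We check (5.3) and (5.4) with $V'$ in place of $V$. The bound (5.5) did not use (4.7), and $A_nh\in V'$; this gives (5.4). For $h\in\bigcup H_k$ and real $\lambda$, (6.4) shows that $g_n=n^{-1/2}(h+\lambda h_{k_n})$ lies in $D_n$ for large $n$. Since $T_ng_n=n^{-1/2}(T_nh+\lambda)$, the corresponding points of $K_n$ tend to $A(h+\lambda)$, by (5.2). The functions $h+\lambda$ are dense in $L$, so (5.3) holds for $V'$.

By Remark (a) of Section 5, $U_n$ converges in distribution to the projection of $W$ onto $V'$. In particular, $\langle U_n,w\rangle_m$ converges in distribution to $\langle W,w\rangle_m$. By (3.1), this variable has variance
$$\tfrac13\operatorname{Var}\Big(\int_X^\infty\varphi\,dm\Big)>0,\qquad X\sim N(0,1).$$
But $\Gamma\subset H$, so $w$ is orthogonal to $V$. Either conclusion of (4.9) would therefore force $\langle U_n,w\rangle_m\to0$ in probability. ∎
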